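# The Minimax Cost of Confounding in Sparse Instrumental Variables Regression With Well-Conditioned First-Stage Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse instrumental variables regression with $p$ covariates, $q$ instruments and $s$ causal effects, the best available bound on the squared estimation error has order $\sigma^2s\ell/n$, where $\sigma^2$ is the structural error variance and $\ell=\lceil\log(pq)\rceil$. We determine how far this bound can be improved when each covariate has at most $r$ instruments. Let $\alpha_{(1)}\ge\alpha_{(2)}\ge\cdots$ be the absolute coefficients in the regression of the structural error on the first-stage errors, and let $\tau^2$ be the residual variance. The minimax rate, local in the error covariance and worst case in the first stage, is
$$\frac1n\Big[\tau^2s\ell+\sum_{j=1}^p\alpha_{(j)}^2\min\big\{s\ell,\ r\ell+r\sqrt{j\ell}\big\}\Big].$$
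We assume Gaussian errors, sub-Gaussian instruments, well-conditioned covariances for the instruments and the first-stage errors, a first stage with bounded column $L_1$ norms and restricted eigenvalue bounded below, and $n\gtrsim s^2\ell^2$. The lower bound also requires $r,s\ge2$, large $p$, and $p\le q\le(p/s)^{O(1)}$. A sequence of convex programs attains the rate without knowing the error covariance. Under strong confounding the rate can be of order $\sigma^2\sqrt{s\ell}/n$, in examples where every estimator that sees the covariates only through a Lasso first stage has worst-case error of order at least $\sigma^2s\ell/n$.

## 1. Introduction

Genetical genomics studies record genotypes, gene expression levels and a clinical trait on the same subjects, with the aim of finding the genes that affect the trait. Unmeasured factors act on both expression and the trait, so genotypes are used as instrumental variables (IVs). The instruments remove the bias caused by these factors. The factors nevertheless remain in the structural error, where they inflate the variance of the estimates.

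Lin, Feng, and Li (2015) proposed a two-stage regularization (2SR) method for this setting. Their model has $p$ genes, of which $s$ are causal, and $q$ variants, of which at most $r$ affect any one gene. Write $\ell=\lceil\log(pq)\rceil$, and treat restricted eigenvalues and first-stage scales as constants. Their Theorem 2 then bounds the average squared prediction error by a multiple of $\max(\sigma,M)^2rs\ell/n$, where $\sigma^2$ is the structural error variance and $M$ bounds the $L_1$ norm of the causal effects. Zhu (2018) and Gold, Lederer, and Tao (2020) analyzed the two-stage Lasso further. Under suitable sensitivity conditions, the self-normalized moment estimators of Gautier, Rose, and Tsybakov (2018) and Belloni, Hansen, and Newey (2022) have squared error of order $\sigma^2s\ell/n$. This is the best bound we know of. It looks final, since it has the form of the minimax rate for sparse regression without endogeneity (Raskutti, Wainwright, and Yu 2011).

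That comparison ignores the fact that the confounded part of the structural error also appears in the first-stage errors. The simulations of Lin, Feng, and Li show how large this part can be. Their first-stage errors have covariance $(0.2^{|j-k|})$, and their structural error has unit variance and covariance $0.3$ with ten of the first-stage errors. When the ten indices are interior and no two are adjacent, the first-stage errors explain a fraction $10\times0.3^2\times13/12=0.975$ of $\sigma^2$. In their discussion, the authors suggest exploiting the error correlations and ask whether estimators other than two-stage least squares keep their advantages in high dimensions. In fixed dimension, three-stage least squares gains from such correlations when the zeros of the first stage are known (Zellner and Theil 1962). Here the zeros are unknown, and nonzero coefficients may be too small to detect.

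In this article, we determine how much of the confounding noise must be paid for, under the conditions of Section 2. A coefficient in the regression of the structural error on the first-stage errors contributes its square times $s\ell/n$ to the usual bound. We show that the correct charge for the $j$th largest coefficient is its square times $\min\{s\ell,r\ell+r\sqrt{j\ell}\}/n$. The lower bound holds separately around each admissible error covariance matrix, and one estimator matches it around all of them. The usual rate can therefore be beaten by a power of $s$, and we characterize the sequences of models for which it can be beaten at all. We also show that the gain is unavailable to plug-in two-stage estimators, and that it does not extend to exact variable selection.

The closest technical precedent is the estimation of a linear functional of one sparse vector. Collier, Comminges, and Tsybakov (2017) and Collier et al. (2018) treated equal loadings and found a transition near square-root sparsity. Xie and Huang (2025) treated arbitrary loadings, using thresholds that depend on the loadings and the nonuniform sparse priors of Chhor, Mukherjee, and Sen (2024). We borrow these ideas. Our problem contains one such functional for every instrument. The loadings are unknown, the noise is correlated, and the sparsity constraint acts across the functionals and not within each one.

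Section 2 gives the model and the rate. Section 3 shows that plug-in estimators are suboptimal and presents the new estimator. Section 4 states the lower and upper bounds, Section 5 gives two examples, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Sparse Instrumental Variables Models

We observe $n$ independent copies of $(y,x,z)\in\mathbb R\times\mathbb R^p\times\mathbb R^q$, where
$$y=x^T\beta+\eta,\qquad x=\Gamma^Tz+\varepsilon, \tag{1}$$
and $(\varepsilon,\eta)\sim N(0,\Sigma)$ is independent of $z$. In matrix form, $\mathbf y=\mathbf X\beta+\boldsymbol\eta$ and $\mathbf X=\mathbf Z\Gamma+\mathbf E$. The columns of $\Gamma,\mathbf X,\mathbf Z,\mathbf E$ are $\gamma_j,\mathbf x_j,\mathbf z_i,\boldsymbol\varepsilon_j$, and $e_j$ is a coordinate vector. Let $\Sigma_Z$ and $\Sigma_E$ be the covariance matrices of $z$ and $\varepsilon$, and let $\sigma^2=\operatorname{Var}(\eta)$. We take $p,q\ge2$, $r\ge1$ and $1\le s\le p$.

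Fix $K\ge2$. The letters $c,C$ denote positive constants that depend only on $K$ and may change from line to line, and $\asymp$ denotes equality up to such constants. We impose the following conditions.

**(C1)** The eigenvalues of $\Sigma_Z$ lie in $[1/K,K]$, and $E\exp(v^Tz)\le\exp(K\|v\|_2^2/2)$ for all $v$.

**(C2)** We have $\|\beta\|_0\le s$, and $\|\gamma_j\|_0\le r$ and $\|\gamma_j\|_1\le K$ for all $j$. Moreover, $\|\Gamma v\|_2\ge\|v\|_2/K$ on the cone
$$\mathcal C=\{v:\|v_{J^c}\|_1\le3\|v_J\|_1\text{ for some }J\text{ with }|J|\le s\}.$$

**(C3)** The eigenvalues of $\Sigma_E$ lie in $[1/K,K]$, and $\sigma>0$.

**(C4)** $n\ge C_0s^2\ell^2$.

The lower bounds use one more condition.

**(C5)** $r\ge2$, $s\ge2$, and $p_0\le p\le q\le(p/s)^K$.

Here $C_0$ and $p_0$ are sufficiently large constants depending only on $K$. Both $p$ and $q$ may be much larger than $n$. Condition (C2) is a population version of the first-stage assumptions of Lin, Feng, and Li. Conditions (C1) and (C3) are more restrictive than their fixed design and arbitrary error covariance. On the other hand, we do not bound $\|\beta\|_1$, and the full matrix $\Sigma$ may be singular.

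Regressing the structural error on the first-stage errors gives
$$\eta=\varepsilon^T\alpha+\xi,\qquad \xi\sim N(0,\tau^2)\text{ independent of }(z,\varepsilon).$$
Thus $\Sigma$ is determined by $(\Sigma_E,\alpha,\tau)$, and $\sigma^2=\tau^2+\alpha^T\Sigma_E\alpha$. We do not assume that $\alpha$ is sparse. For a vector $a$, let $a_{(j)}$ be its $j$th largest absolute entry. Define
$$\omega_j=\min\{s\ell,\ r\ell+r\sqrt{j\ell}\},\qquad Q(a)=\sum_j\omega_ja_{(j)}^2,\qquad \Psi(\Sigma)=\tau^2s\ell+Q(\alpha). \tag{2}$$
Since $(r\wedge s)\ell\le\omega_j\le s\ell$,
$$K^{-1}\sigma^2(r\wedge s)\ell\le\Psi(\Sigma)\le K\sigma^2s\ell. \tag{3}$$
The inequalities $(a+a')_{(2j-1)}\le a_{(j)}+a'_{(j)}$ and $\omega_{2j-1}\le\omega_{2j}\le\sqrt2\,\omega_j$ give
$$Q(a+a')\le6Q(a)+6Q(a')\le6Q(a)+6s\ell\|a'\|_2^2. \tag{4}$$

For $\delta\in\mathbb R^p$, let $\Sigma^{[\delta]}$ be the covariance matrix determined by $(\Sigma_E,\alpha-\delta,\tau)$. Replacing $(\beta,\Sigma)$ by $(\beta+\delta,\Sigma^{[\delta]})$ preserves the law of the reduced-form errors $(\varepsilon,\eta+\varepsilon^T\beta)$. Our lower bounds use only perturbations of this kind. They therefore hold when the reduced-form covariance is known, as is often assumed in the weak instruments literature (Moreira 2003). Finally, let $\Gamma_*$ be the $q\times p$ matrix with ones on the diagonal and zeros elsewhere.

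## 3. Regularization Methods

We first show that passing only a fitted first stage to the second stage can lose the information in $\alpha$. We then construct an estimator that keeps it.

### 3.1 Suboptimality of Plug-In Two-Stage Estimators

Call an estimator *plug-in* if it is a function of $(\mathbf y,\mathbf Z,\widehat\Gamma)$, where $\widehat\gamma_j$ minimizes
$$\|\mathbf x_j-\mathbf Z\gamma\|_2^2/(2n)+\lambda_j\|\gamma\|_1$$
for some deterministic $\lambda_j\ge4\sqrt{\ell/n}$. This class contains 2SR with such a first stage and any second-stage penalty or tuning rule based on $(\mathbf y,\mathbf Z\widehat\Gamma)$.

**Proposition 1 (Lower bound for plug-in estimators).** *Assume (C1), (C4) and (C5), with $\Sigma_Z=I$. Let $\Sigma$ satisfy $\Sigma_E=I$, $\sigma>0$ and $\|\alpha\|_\infty\le\sigma/2$. For every plug-in estimator there is an $s$-sparse $\beta$ such that $\Psi(\Sigma^{[\beta]})\le7\Psi(\Sigma)$ and, under the parameters $(\beta,\Gamma_*,\Sigma^{[\beta]})$,*
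$$P\big(\|\widehat\beta-\beta\|_2^2\ge c\sigma^2s\ell/n\big)\ge1/2.$$
*The same holds if $\widehat\Gamma$ is the least squares fit on the true first-stage supports.*

By Theorem 2 below, the error $C\Psi(\Sigma)/n$ is attainable at all these parameter values.

### 3.2 Regularization With Clipped Control Variates

The sample moment of instrument $i$ contains the noise $\mathbf z_i^T\boldsymbol\eta=\sum_j\alpha_j\mathbf z_i^T\boldsymbol\varepsilon_j+\mathbf z_i^T\boldsymbol\xi$. If the instruments were orthogonal and $\gamma_{ij}=0$, we could observe $\mathbf z_i^T\boldsymbol\varepsilon_j=\mathbf z_i^T\mathbf x_j$ and subtract the $j$th term. Because the zeros are unknown, we subtract every term after clipping it. Clipping limits the damage done by a nonzero $\gamma_{ij}$, and each gene can damage at most $r$ moments.

Split the sample into two parts of size $m=\lfloor n/2\rfloor$, marked by subscripts 1 and 2. Put
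$$\|v\|_m=\|v\|_2/\sqrt m,\qquad \rho=\sqrt{\ell/m},\qquad k_*=\lceil s^2\ell/r^2\rceil,\qquad [v]_t=\max\{-t,\min(v,t)\}.$$
Let $A$ and $B$ be tuning constants.

*Stage 1 (pilot estimates).* Let $(\widetilde\beta,\widehat\sigma)$ minimize $2A\|\mathbf b\|_1+t$ subject to
$$\|\mathbf Z_1^T(\mathbf y_1-\mathbf X_1\mathbf b)/m\|_\infty\le A\rho t,\qquad \|\mathbf y_1-\mathbf X_1\mathbf b\|_m\le t.$$
This is a version of the estimator of Gautier, Rose, and Tsybakov (2018). If $r\ge s$, stop and return $\widehat\beta=\widetilde\beta$. Otherwise, compute the Dantzig selectors (Candès and Tao 2007)
$$\widehat\gamma_j\in\arg\min\{\|\gamma\|_1:\|\mathbf Z_1^T(\mathbf X_1e_j-\mathbf Z_1\gamma)/m\|_\infty\le A\rho\}.$$

*Stage 2 (confounding coefficients).* Let $\widetilde\alpha$ minimize the square-root Lasso criterion (Belloni, Chernozhukov, and Wang 2011)
$$F(a)=\|\mathbf y_1-\mathbf X_1\widetilde\beta-(\mathbf X_1-\mathbf Z_1\widehat\Gamma)a\|_m+\|a\|_1/\sqrt{k_*}.$$
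Obtain $\widehat\alpha$ by keeping the $k_*$ entries of $\widetilde\alpha$ that are largest in absolute value. Set
$$\widehat\nu=F(\widetilde\alpha)+\widehat\sigma/\sqrt s,\qquad u_0=\widehat\nu\sqrt\ell.$$
Rank the genes by decreasing $|\widehat\alpha_j|$, breaking ties by index. Let $d_j^2$ be the sum of the squared entries of $\widehat\alpha$ over gene $j$ and all genes ranked after it. Define
$$h_j=\ell\,\widehat\alpha_j^2+\sqrt\ell\,|\widehat\alpha_j|\,d_j,\qquad h_+=\sum_jh_j. \tag{5}$$

*Stage 3 (corrected moments).* Using $\mathbf Z_2$ alone, choose $w_1,\dots,w_q\in\mathbb R^m$ with
$$\|w_i\|_m\le A,\qquad\|\mathbf Z_2^Tw_i/m-e_i\|_\infty\le A\rho. \tag{6}$$
These are debiasing directions of the kind used by Zhang and Zhang (2014) and Javanmard and Montanari (2014). Form the debiased first-stage statistics and the control variates
$$T_{ij}=\sqrt m\,\widehat\gamma_{ij}+\frac{w_i^T(\mathbf X_2e_j-\mathbf Z_2\widehat\gamma_j)}{\sqrt m},\qquad V_i(u)=\sum_j[\widehat\alpha_jT_{ij}]_{h_j/u}.$$
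Let $\mathcal U=\{u_0,2u_0,\dots,k_*u_0\}$. The final estimator $\widehat\beta$ minimizes $\|\mathbf b\|_1$ over $\mathbf b\in\mathbb R^p$ and $\zeta\in[0,h_+]^q$, subject to
$$\sum_i\zeta_i\le rh_+,\qquad\Big|\frac{w_i^T(\mathbf y_2-\mathbf X_2\mathbf b)}{\sqrt m}-V_i(u)\Big|\le B\Big(u+\frac{\zeta_i}u\Big)\quad(i\le q,\ u\in\mathcal U). \tag{7}$$
If a constraint set is empty or $u_0=0$, return $\widetilde\beta$.

The variable $\zeta_i$ stands for the total weight of the genes that instrument $i$ affects. Imposing all clipping levels together removes the need to estimate this weight. Problem (7) is a linear program, and the other steps are linear or second-order cone programs of polynomial size. The procedure uses $r$, $s$ and $K$, and no other information about $\Sigma$ or $\Sigma_Z$.

## 4. Theoretical Properties

### 4.1 Lower Bounds

For a vector $\beta^*$ and a covariance matrix $\Sigma$, let $\mathcal N(\beta^*,\Sigma)$ be the set of triples
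$$(\beta^*+\delta,\ \Gamma,\ \Sigma^{[\delta]})\quad\text{that satisfy (C2) and }\ \|\delta\|_2^2\le\Psi(\Sigma)/n.$$
By (4) and (C4), every member satisfies
$$\Psi(\Sigma)/12\le\Psi(\Sigma^{[\delta]})\le7\Psi(\Sigma). \tag{8}$$
In particular, every member satisfies (C3) if $\Sigma$ does.

**Theorem 1 (Local minimax lower bounds).** *Assume (C1), (C4) and (C5). Let $\Sigma$ satisfy (C3), and let $\|\beta^*\|_0\le s/2$. Consider any estimator $\widehat\beta$, which may depend on $\beta^*$, $\Sigma$ and the law of $z$. Each of the following events has probability at least $1/2$ at some point of $\mathcal N(\beta^*,\Sigma)$:*

*(a) ($L_2$ loss) $\ \|\widehat\beta-\beta\|_2^2\ge c\,\Psi(\Sigma)/n$;*

*(b) ($L_\infty$ loss) $\ \|\widehat\beta-\beta\|_\infty\ge c\,\sigma\sqrt{\ell/n}$.*

*If $\beta^*=0$, there is also a point at which $\beta$ has exactly one nonzero entry, of size at least $c\sigma\sqrt{\ell/n}$, and $\operatorname{supp}(\widehat\beta)\ne\operatorname{supp}(\beta)$ with probability at least $1/2$.*

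To see where the rate comes from, suppose that $\alpha$ has $k\ge\ell$ entries of size $\sigma/\sqrt k$. An instrument can have effects of size $n^{-1/2}$ on a random set of about $\sqrt{k\ell}$ of these genes without standing out from the other instruments. Through $\alpha$, these effects exactly mask a causal effect of size $\sigma\sqrt{\ell/n}$. The $k$ genes have about $rk$ first-stage coefficients to spare, which is enough for $r\sqrt{k/\ell}$ such instruments. The total squared error is $\sigma^2r\sqrt{k\ell}/n$, until the number of these instruments reaches $s$.

One masked effect already defeats exact selection. The minimum signal condition in Theorem 3 of Lin, Feng, and Li therefore cannot be reduced below order $\sigma\sqrt{\ell/n}$ by any method, even when $\tau=0$.

### 4.2 Matching Upper Bound

**Theorem 2 (Estimation and prediction loss).** *There are constants $A,B$, depending only on $K$, such that under (C1)–(C4) the estimator of Section 3.2 satisfies, with probability at least $1-C/(pq)$,*
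$$\|\widehat\beta-\beta\|_2^2+(\widehat\beta-\beta)^TE(xx^T)(\widehat\beta-\beta)\le C\,\frac{\Psi(\Sigma)}n,\qquad\|\widehat\beta-\beta\|_1\le C\sqrt{\frac{s\Psi(\Sigma)}n}.$$

By (8), Theorems 1 and 2 show that $\Psi(\Sigma)/n$ is the minimax rate in probability for squared $L_2$ loss on $\mathcal N(\beta^*,\Sigma)$. The next result says when this rate improves on the usual one.

**Corollary 1 (When the usual rate can be beaten).** *Consider a sequence of problems as in Theorem 1, with $K$ fixed. The minimax rate is $o(\sigma^2s\ell/n)$ if and only if $r=o(s)$ and there are integers $k=o(s^2\ell/r^2)$ such that*
$$\tau^2+\sum_{j>k}\alpha_{(j)}^2=o(\sigma^2).$$

## 5. Examples

### 5.1 Confounding Shared by $k$ Genes

Suppose that $\alpha$ has $k$ nonzero entries of equal magnitude and $\|\alpha\|_2\asymp\sigma$. Then
$$\Psi(\Sigma)\asymp\tau^2s\ell+\sigma^2\min\{s\ell,\ r\ell+r\sqrt{k\ell}\}.$$
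If $k\ge s^2\ell/r^2$, the usual rate is optimal, even when the structural error is an exact function of the first-stage errors.

Now let $r\ge2$ be bounded, $k=s\gg\ell$, and $\tau^2\le\sigma^2/\sqrt{s\ell}$. The minimax rate is then $\sigma^2\sqrt{s\ell}/n$. With identity covariances for $z$ and $\varepsilon$, Proposition 1 shows that plug-in estimators lose a factor of order $\sqrt{s\ell}$. The minimax rate is also of smaller order than $\sigma^2s/n$. The latter is the order of the trace of the classical covariance $\sigma^2(\Gamma_S^T\Sigma_Z\Gamma_S)^{-1}/n$ for an IV estimator that knows the optimal instruments and the set $S$ of $s$ causal genes.

### 5.2 Expression Measured With Error

Suppose that only the genetically regulated part of expression affects the trait, so that $y=z^T\Gamma\beta+\xi$. This is model (1) with $\alpha=-\beta$, and our perturbations preserve that relation. Let $\tau\asymp1$, let $r\ge2$ be bounded, and let $\beta$ have $\lfloor s/2\rfloor$ entries of order one, with $s\ge\ell$. Then $M\asymp s$ and $\sigma^2\asymp s$, and the bounds compare as follows.

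| Result | Order of squared error |
|---|---|
| 2SR bound of Lin, Feng, and Li | $s^3\ell/n$ |
| Bound for self-normalized moment estimators | $s^2\ell/n$ |
| Minimax rate (Theorems 1 and 2) | $s^{3/2}\ell^{1/2}/n$ |

## 6. Discussion

Under (C1)–(C5), the structural error variance does not determine the difficulty of sparse IV regression. Its unconfounded part is paid for in full. Its confounded part is paid for at a discount, which shrinks as the confounding spreads over more genes and as the first stage becomes denser. The sparsity $r$ does enter the optimal rate, but through $\alpha$, and its effect saturates at $r\asymp s$.

Several questions remain open. Condition (C3) excludes a factor with large loadings on very many genes, and the lower bound does not cover $q<p$ or $r=1$. We have not shown that (C4) is necessary or that the $L_1$ bound is sharp. The estimator needs bounds on $r$ and $s$. Our constants are not optimized, so the results do not quantify the gain in a particular finite design, including the simulation design mentioned in Section 1.

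## Appendix: Proofs

### A.1 Proof of Proposition 1

We begin with a testing lemma that is also used for Theorem 1. Put $s'=\lfloor s/2\rfloor$, $p'=\lceil p/2\rceil$ and $N=\lfloor p/s\rfloor$. Choose disjoint groups $G_1,\dots,G_{s'}\subset\{p'+1,\dots,p\}$ of size $N$. Let $J_b$ be uniform on $G_b$, independently over $b$. By (C5), for $p_0$ large enough,
$$\ell\ge400,\qquad \log N\ge\max\{100\log2,\ \ell/(3K)\}.$$

**Lemma A.1.** *Let $\delta=\sum_{b\le t}\theta_be_{J_b}$ with $t\le s'$. Suppose that $\theta_b\ge0$ has mean $\bar\theta_b$ and variance at most $2\bar\theta_b^2/\ell$, and that the mutual information between each $J_b$ and the data is at most $(\log N)/100$. Then any guess of $J_b$ is correct with probability at most $1/50$, and every estimator satisfies*
$$P\Big(\|\widehat\delta-\delta\|_2^2\ge\frac1{16}\sum_b\bar\theta_b^2\Big)\ge0.9.$$

*Proof.* The first claim is Fano's inequality. Let $\widehat J_b$ maximize $\widehat\delta_j$ over $G_b$. If $\widehat J_b\ne J_b$, then $\theta_b\le(\theta_b-\widehat\delta_{J_b})+\widehat\delta_{\widehat J_b}$, so group $b$ contributes at least $\theta_b^2/2$ to the loss. Chebyshev's inequality gives $P(\theta_b<\bar\theta_b/2)\le8/\ell\le1/50$. Hence group $b$ contributes at least $\bar\theta_b^2/8$, except with probability $1/25$. By Markov's inequality, the exceptional groups carry more than half of $\sum_b\bar\theta_b^2$ with probability at most $2/25$. ∎

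We bound mutual information in the usual way. First condition on variables that are independent of $J_b$. Then bound the conditional information by $E\,\mathrm{KL}(P_{J_b}\|P_0)$, where $P_j$ is the conditional law of the data given $J_b=j$, and $P_0$ is the law with the contribution of group $b$ removed.

*Proof of Proposition 1.* Take $\beta=\kappa\sigma\sqrt{\ell/n}\sum_{b\le s'}e_{J_b}$ for a small constant $\kappa\le1$. By (3), (4) and (C4), $\Psi(\Sigma^{[\beta]})\le7\Psi(\Sigma)$. Under these parameters,
$$\mathbf y=\mathbf Z\Gamma_*\beta+\mathbf E\alpha+\boldsymbol\xi,\qquad \mathbf x_j=\mathbf z_j+\boldsymbol\varepsilon_j.$$
By Bernstein's inequality, all entries of $\mathbf Z^T\mathbf Z/n-I$ are at most $1/5$ in absolute value with probability at least $0.9$. Fix such a $\mathbf Z$.

With probability at least $1-2pqe^{-5\ell/3}\ge0.9$, we have $\|\mathbf Z^T\boldsymbol\varepsilon_j/n\|_\infty\le\lambda_j/2$ for all $j$. On this event, let $g$ be the Lasso coefficient of $\mathbf x_j$ on $\mathbf z_j$ alone. Its optimality condition gives $|1-g|\,\|\mathbf z_j\|_2^2/n\le3\lambda_j/2$. For $i\ne j$, it follows that
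$$|\mathbf z_i^T(\mathbf x_j-g\mathbf z_j)|/n\le\tfrac14\cdot\tfrac32\lambda_j+\tfrac12\lambda_j<\lambda_j.$$
Thus $ge_j$ is the unique Lasso solution. So, with probability at least $0.9$, $\widehat\Gamma$ agrees with a fixed function of $W=(\mathbf z_j^T\boldsymbol\varepsilon_j)_{j\le p}$. The least squares fit on the true supports is always a function of $W$.

The law of $W$ does not depend on $\beta$. Given $W$, the vector $\mathbf E\alpha+\boldsymbol\xi$ is Gaussian with mean free of $\beta$ and covariance $\sigma^2I-\sum_j\alpha_j^2\Pi_j$, where $\Pi_j$ projects onto $\mathbf z_j$. The operator norm of $\sum_j\alpha_j^2\Pi_j$ equals that of the Gram matrix of the vectors $\alpha_j\mathbf z_j/\|\mathbf z_j\|_2$. Bounding the off-diagonal part in Frobenius norm shows that this is at most $\|\alpha\|_\infty^2+\|\alpha\|_2^2/4\le\sigma^2/2$.

The information about $J_b$ in $(\mathbf y,W)$ is therefore at most $6\kappa^2\ell/5$. For small $\kappa$, Lemma A.1 applies to every function of $(\mathbf y,W)$. The plug-in estimator thus has the stated error with average probability at least $0.9\times0.8>1/2$. ∎

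### A.2 Proof of Theorem 1

Replacing $\mathbf y$ by $\mathbf y-\mathbf X\beta^*$, we may take $\beta^*=0$, provided that $\delta$ is $s'$-sparse. Relabel the genes so that $|\alpha_1|\ge\dots\ge|\alpha_p|$. Put $a_j=|\alpha_j|$ for $j\le p'$ and $a_j=0$ for all $j>p'$. Pairing consecutive indices gives
$$Q(\alpha)\le3\sum_j\omega_ja_j^2,\qquad\|\alpha\|_2^2\le2\|a\|_2^2. \tag{A.1}$$
Let $r'=\min(r-1,s')$ and $t'=\lfloor s'/r'\rfloor$. Then $r'\ge(r\wedge s)/3$, and
$$\omega_j\le3r'(\ell+\sqrt{j\ell}),\qquad r't'\ge s/6. \tag{A.2}$$

We construct four priors. Each has an amplitude $\kappa\le\kappa_0$, where $\kappa_0\le1$ is a small constant depending on $K$. Each satisfies the hypotheses of Lemma A.1 with $\sum_b\bar\theta_b^2=\kappa^2\Lambda/n$, for a value $\Lambda$ that does not depend on $\kappa$.

*Step 1: the unconfounded noise.* Take $\Gamma=\Gamma_*$, $t=s'$ and $\theta_b=\kappa\tau\sqrt{\ell/n}$. The law of $(\mathbf X,\mathbf Z)$ is free of $\delta$, and
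$$\mathbf y=\mathbf X\alpha-\mathbf Z\Gamma_*\alpha+\mathbf Z\Gamma_*\delta+\boldsymbol\xi.$$
The information about $J_b$ is at most $K\kappa^2\ell/2$. This prior has value $\Lambda_0=\tau^2s'\ell$.

*Step 2: masking the causal effects.* For vectors $\mu_b\in\mathbb R^p$ supported on $\{1,\dots,p'\}$ and independent of the $J_b$, set
$$\Gamma=\Gamma_*+\sum_{b\le t}e_{J_b}\mu_b^T,\qquad\theta_b=\mu_b^T\alpha.$$
Since $\mu_b^T\delta=0$, we have $\Gamma(\alpha-\delta)=\Gamma_*\alpha$. Therefore
$$\mathbf y=\mathbf X\delta+(\mathbf X-\mathbf Z\Gamma)(\alpha-\delta)+\boldsymbol\xi=\mathbf X\alpha-\mathbf Z\Gamma_*\alpha+\boldsymbol\xi.$$
The response carries no information beyond $(\mathbf X,\mathbf Z)$, even if $\tau=0$.

In all the priors below, each column of $\Gamma-\Gamma_*$ has at most $r'$ nonzero entries, each of size at most $\sqrt{\ell/n}$. By (C4), $\|\gamma_j\|_1\le2$. For $v\in\mathcal C$,
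$$\|(\Gamma-\Gamma_*)v\|_2\le\sqrt{s\ell/n}\,\|v\|_1\le4s\sqrt{\ell/n}\,\|v\|_2\le\|v\|_2/2.$$
Since $q\ge p$, we also have $\|\Gamma_*v\|_2=\|v\|_2$, so (C2) holds.

The simplest choice is $t=r'$ and $\mu_{bj}=\kappa\sqrt{\ell/n}\,\alpha_j/\|a\|_2$ for $j\le p'$, with $0/0=0$ here and below. The information about $J_b$ is at most $E\|\mathbf z_{J_b}\|_2^2\,\mu_b^T\Sigma_E^{-1}\mu_b/2\le K^2\kappa^2\ell/2$. This prior has value $\Lambda_1=r'\ell\|a\|_2^2$.

*Step 3: random attachments.* Arrange $r't'$ groups in $r'$ layers, and index the groups within a layer by $b\le t'$. Suppose that numbers $\pi_{bj}\ge0$ and $f_{bj}\in[0,a_j]$, for $j\le p'$, satisfy
$$\sum_b\pi_{bj}\le\frac12,\qquad\sum_j\pi_{bj}^2\le\ell,\qquad\max_jf_{bj}\le\frac{2M_b}{\ell},\quad\text{where }M_b=\sum_j\pi_{bj}f_{bj}. \tag{A.3}$$
Independently for each layer and each $j\le p'$, attach gene $j$ to group $b$ with probability $\pi_{bj}$, and to no group with the remaining probability. Set $\mu_{bj}=\kappa n^{-1/2}f_{bj}/\alpha_j$ if $j$ is attached to $b$, and $\mu_{bj}=0$ otherwise. Every gene is attached at most $r'$ times. The effect $\theta_b$ has mean $\kappa M_b/\sqrt n$, and (A.3) gives the variance bound in Lemma A.1.

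Fix a group $b$ in one layer. Condition on $\mathbf Z$ and on the indices and attachments of all other groups. Genes then attach to $b$ independently. Their conditional probabilities are at most $2\pi_{bj}$, because a gene is left unattached in a layer with probability at least $1/2$. After subtracting known terms, the observation is $\mathbf z_{J_b}\mu_b^T+\mathbf E$.

Since $\Sigma_E\succeq I/K$, the data processing inequality lets us replace the entries of $\mathbf E$ by independent $N(0,1/K)$ variables. Let $\mu_b'$ be a conditionally independent copy of $\mu_b$. The inequality $\mathrm{KL}\le\log(1+\chi^2)$ gives, for $i\in G_b$,
$$\mathrm{KL}(P_i\|P_0)\le\log E\exp\big(K\|\mathbf z_i\|_2^2\,\mu_b^T\mu_b'\big)\le4\sum_j\pi_{bj}^2\big\{\exp(K\kappa^2\|\mathbf z_i\|_2^2/n)-1\big\}.$$
By Jensen's inequality and (C1), the expectation over $\mathbf Z$ is at most $4\ell\{(1-2K^2\kappa^2)^{-1/2}-1\}$. For small $\kappa_0$, this and the two earlier information bounds are below $(\log N)/100$. Thus any choice satisfying (A.3) gives a prior with value $r'\sum_{b\le t'}M_b^2$.

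*Step 4: covering all ranks.* First take $\pi_{bj}=1/(2b)$ and $f_{bj}=a_{2b^2\ell}$ for $b^2\ell<j\le\min(2b^2\ell,p')$, and zero otherwise. If $b_0$ is the smallest group that uses a given $j$, then every group using $j$ lies in $[b_0,2b_0)$. Hence $\sum_b\pi_{bj}\le1/2$. Also $\sum_j\pi_{bj}^2\le\ell/4$ and $M_b=b\ell a_{2b^2\ell}/2$. So (A.3) holds, with value
$$\Lambda_2=\frac{r'\ell^2}4\sum_{b\le t'}b^2a_{2b^2\ell}^2.$$
Put $k_0=2(t'+1)^2\ell$. The range $2b^2\ell<j\le2(b+1)^2\ell$ contains at most $6b\ell$ indices, and (A.2) gives $\omega_j\le12r'b\ell$ on it. Also $\omega_j\le8r'\ell$ for $j\le2\ell$. Therefore
$$\sum_{j\le k_0}\omega_ja_j^2\le8\Lambda_1+288\Lambda_2.$$

The remaining indices contribute at most $s\ell D^2$, where $D^2=\sum_{j>k_0}a_j^2$. If $D^2\le k_0a_{k_0}^2$, then (A.2) and $\sum_{b\le t'}b^2\ge t'^3/3$ give
$$s\ell D^2\le48r'\ell^2t'^3a_{k_0}^2\le576\Lambda_2,$$
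and we set $\Lambda_3=0$. Otherwise, take $\pi_{bj}=\sqrt\ell\,a_j/(2D)$ and $f_{bj}=a_j$ for $j>k_0$, and zero for $j\le k_0$. Here $M_b=\sqrt\ell D/2$, and $a_j\le D/\sqrt{k_0}$ for $j>k_0$, so (A.3) holds. The value is
$$\Lambda_3=r't'\ell D^2/4\ge s\ell D^2/24.$$

*Step 5: conclusion.* By (A.1) and Step 4, the largest of the four values satisfies $\Lambda\ge c\Psi(\Sigma)$. Use the corresponding prior with $\kappa^2=\min\{\kappa_0^2,\Psi(\Sigma)/(20\Lambda)\}$. Lemma A.1 shows that the loss is at least $c\Psi(\Sigma)/n$ with probability at least $0.9$. Moreover,
$$E\|\delta\|_2^2\le2\kappa^2\Lambda/n\le\Psi(\Sigma)/(10n),$$
so the prior gives $\mathcal N(\beta^*,\Sigma)$ probability at least $0.9$. This proves (a).

For the other claims, use a single group and $\kappa=\kappa_0$. Take the prior of Step 1 if $\tau\ge\|a\|_2$, and that of Step 2 otherwise. The effect is $\theta_1=\kappa_0\max(\tau,\|a\|_2)\sqrt{\ell/n}$. By (A.1) and (2), it satisfies $c\sigma^2\ell/n\le\theta_1^2\le\Psi(\Sigma)/n$. Either an $L_\infty$ error below $\theta_1/2$ or a correct support identifies $J_1$. By Lemma A.1, each has average probability at most $1/50$. ∎

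### A.3 Proof of Theorem 2

Lemma A.2 controls the pilot estimates, and Lemma A.3 controls Stage 2. Lemma A.4 shows that little Gaussian noise survives clipping at the levels (5). Write $\Psi=\Psi(\Sigma)$. By (C4), we may take $s\sqrt\ell\,\rho$ as small as needed in terms of $K$. We repeatedly use the following consequence of (C2):
$$\|v\|_1+\|\Gamma v\|_1\le C\sqrt s\,\|v\|_2\le C\sqrt s\,\|\Gamma v\|_2\qquad(v\in\mathcal C). \tag{A.4}$$

Define
$$\nu(a)^2=\operatorname{Var}(\eta-\varepsilon^Ta)=\tau^2+(a-\alpha)^T\Sigma_E(a-\alpha),$$
and let $\alpha^\circ$ keep the $k_*$ largest absolute entries of $\alpha$. We work on an event $\mathcal E$, determined by the first subsample and $\mathbf Z_2$, on which the following hold.

(i) In the first subsample, every empirical second moment and cross moment of the variables $z_i,\varepsilon_j,x_j,\eta/\sigma$ is within $C\rho$ of its expectation.

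(ii) The vectors $\mathbf Z_2\Sigma_Z^{-1}e_i$ satisfy (6), so (6) is feasible.

(iii) $\|\boldsymbol\eta_1-\mathbf E_1\alpha^\circ\|_m\le2\nu(\alpha^\circ)$.

(iv) $\|\boldsymbol\eta_1-\mathbf E_1a\|_m\ge\nu(a)/4-C\rho(\sigma+\|a\|_1)$ for all $a$.

For $A$ large enough, $P(\mathcal E)\ge1-Ce^{-\ell}$. Items (i)–(iii) follow from Bernstein's inequality for products of sub-Gaussian variables and a union bound. For (iv), we use Theorem 1 of Raskutti, Wainwright, and Yu (2010). It states that an $m\times d$ matrix $\mathbf G$ with independent $N(0,\Omega)$ rows satisfies
$$\|\mathbf Gv\|_m\ge\tfrac14\|\Omega^{1/2}v\|_2-9\max_j\Omega_{jj}^{1/2}\sqrt{(\log d)/m}\,\|v\|_1\quad\text{for all }v,$$
with probability at least $1-c_1e^{-c_2m}$, for universal constants $c_1,c_2$ and any covariance matrix $\Omega$. Apply it to $(\boldsymbol\eta_1/\sigma,\mathbf E_1)$ and $v=(\sigma,-a)$.

By (i), we can also choose $A$ so that on $\mathcal E$, for all $j$,
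$$\|\mathbf X_1e_j\|_m\le A,\qquad\|\mathbf Z_1^T\mathbf E_1e_j/m\|_\infty\le A\rho,\qquad\|\mathbf Z_1^T\boldsymbol\eta_1/m\|_\infty\le A\rho\|\boldsymbol\eta_1\|_m,$$
and $\sigma/2\le\|\boldsymbol\eta_1\|_m\le2\sigma$. The first lemma uses standard arguments, which we include for completeness.

**Lemma A.2.** *On $\mathcal E$, the error $v=\widetilde\beta-\beta$ belongs to $\mathcal C$, and*
$$\|\Gamma v\|_2+\|\mathbf X_1v\|_m\le C\sigma\sqrt s\,\rho,\qquad\sigma/4\le\widehat\sigma\le3\sigma.$$
*If $r<s$, then also $\|\widehat\gamma_j-\gamma_j\|_1\le Cr\rho$ and $\|\mathbf Z_1(\widehat\gamma_j-\gamma_j)\|_m\le C\sqrt r\rho$ for all $j$.*

*Proof.* Let $S=\operatorname{supp}(\beta)$. The pair $(\beta,\|\boldsymbol\eta_1\|_m)$ is feasible in Stage 1, so
$$-A\|v\|_1\le\widehat\sigma-\|\boldsymbol\eta_1\|_m\le2A(\|v_S\|_1-\|v_{S^c}\|_1). \tag{A.5}$$
This implies $v\in\mathcal C$. The moment constraints and (i) give $\|\Sigma_Z\Gamma v\|_\infty\le C\rho(\sigma+\|v\|_1)$. Taking the inner product with $\Gamma v$ and using (A.4),
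$$\|\Gamma v\|_2^2\le C\sigma\sqrt s\,\rho\|\Gamma v\|_2+Cs\rho\|\Gamma v\|_2^2.$$
The last term can be absorbed on the left, which bounds $\|\Gamma v\|_2$. Next,
$$\|\mathbf X_1v\|_m^2\le K\|\Gamma v\|_2^2+K\|v\|_2^2+C\rho\|v\|_1^2\le C\|\Gamma v\|_2^2.$$
The bounds on $\widehat\sigma$ follow from (A.5) and $\|v\|_1\le C\sigma s\rho$.

For $g=\widehat\gamma_j-\gamma_j$, the feasibility of $\gamma_j$ gives $\|g\|_1\le2\sqrt r\|g\|_2$ and
$$\|g\|_2^2/K-C\rho\|g\|_1^2\le\|\mathbf Z_1g\|_m^2\le2A\rho\|g\|_1.$$
Since $r\rho$ is small, the remaining claims follow. ∎

If $r\ge s$, then $\Psi\asymp\sigma^2s\ell$ by (3), and Lemma A.2 with (A.4) proves the theorem. From now on, let $r<s$. Then $s^2\ell/r^2\le k_*\le2s^2\ell/r^2$. Hence $r\sqrt{k_*}\,\rho$ is small, and
$$\omega_j=s\ell\quad(j\ge k_*),\qquad r\ell+r\sqrt{j\ell}\le3\omega_j\quad(j\le k_*). \tag{A.6}$$

**Lemma A.3.** *On $\mathcal E$,*
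$$\|\widehat\alpha\|_1\le\sqrt{k_*}\,\widehat\nu,\qquad\nu(\widehat\alpha)\le C\widehat\nu,\qquad su_0^2+rh_+\le C\Psi,\qquad\sqrt{h_+}\le k_*u_0.$$

*Proof.* The definition of $\widehat\nu$ gives $\|\widehat\alpha\|_1\le\|\widetilde\alpha\|_1\le\sqrt{k_*}\,\widehat\nu$. By Lemma A.2, the first term of $F(a)$ differs from $\|\boldsymbol\eta_1-\mathbf E_1a\|_m$ by at most $C\sigma\sqrt s\rho+C\sqrt r\rho\|a\|_1$. Together with (iv), this gives
$$\frac{\nu(a)}4-\frac{\sigma}{4\sqrt s}\le F(a)\le\|\boldsymbol\eta_1-\mathbf E_1a\|_m+\frac{2\|a\|_1}{\sqrt{k_*}}+\frac\sigma{\sqrt s}. \tag{A.7}$$
Since $\widehat\sigma\ge\sigma/4$, the left inequality yields $\nu(\widetilde\alpha)\le4\widehat\nu$. Truncation costs $\|\widetilde\alpha-\widehat\alpha\|_2^2\le\|\widetilde\alpha\|_1^2/k_*\le\widehat\nu^2$. Thus $\nu(\widehat\alpha)\le C\widehat\nu$.

By (A.6), $\nu(\alpha^\circ)^2\le K\Psi/(s\ell)$. The Cauchy–Schwarz inequality and (A.6) give
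$$\frac{\|\alpha^\circ\|_1^2}{k_*}\le\frac2{\sqrt{k_*}}\sum_{j\le k_*}\sqrt j\,\alpha_{(j)}^2\le\frac{6\Psi}{r\sqrt{k_*\ell}}\le\frac{6\Psi}{s\ell}.$$
Also $\sigma^2/s\le K\Psi/(s\ell)$ by (3). Using $F(\widetilde\alpha)\le F(\alpha^\circ)$, (iii) and (A.7), we obtain $su_0^2=s\ell\widehat\nu^2\le C\Psi$.

To bound $h_+$, list the genes in their Stage 2 order. Then $\sum_jd_j^2/\sqrt j\le2\sum_j\sqrt j\,\widehat\alpha_j^2$. The Cauchy–Schwarz inequality therefore gives $\sum_j|\widehat\alpha_j|d_j\le\sqrt2\sum_j\sqrt j\,\widehat\alpha_j^2$. Because $\widehat\alpha$ is $k_*$-sparse, (A.6) and (4) imply
$$rh_+\le5Q(\widehat\alpha)\le30Q(\alpha)+30Ks\ell\,\nu(\widehat\alpha)^2\le C\Psi.$$
Finally, $h_+\le2\ell\|\widehat\alpha\|_1^2\le2k_*u_0^2\le k_*^2u_0^2$. ∎

**Lemma A.4.** *Let $g\sim N(0,\Omega)$, where $\Omega$ is positive definite with largest eigenvalue at most $L^2$. Fix $a\in\mathbb R^p$, and define $d_j$ and $h_j$ from $a$ as in (5). There is a universal constant $C'$ such that, for every $J\subset\{1,\dots,p\}$ and $u>0$,*
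$$P\Big(\Big|\sum_{j\in J}\big(a_jg_j-[a_jg_j]_{h_j/u}\big)\Big|>C'L^2u\Big)\le e^{-5\ell}.$$

*Proof.* We use the Gaussian moment inequality that follows from Pisier (1986, Theorem 2.2): for Lipschitz $f$ and $t\ge2$,
$$\|f(g)-Ef(g)\|_{L^t}\le C'L\sqrt t\,\big\|\,\|\nabla f(g)\|_2\big\|_{L^t}. \tag{A.8}$$
Discard the indices with $a_j=0$, and let $f(g)$ be the sum in the lemma. It is odd, so its mean is zero. Put
$$t_j=(\ell|a_j|+\sqrt\ell\,d_j)/u,\qquad \chi(v)=\min\{1,(2|v|-1)_+\}.$$
Almost everywhere,
$$\|\nabla f(g)\|_2^2\le\sum_ja_j^2\,1\{|g_j|>t_j\}\le\sum_ja_j^2\chi(g_j/t_j)^2=:H(g)^2.$$
The function $H$ is Lipschitz with constant $\max_j2|a_j|/t_j\le2u/\ell$.

Let $g_0$ be standard normal. The intervals $(d_j^2-a_j^2,\,d_j^2]$ are disjoint, and $\chi$ vanishes on $[-1/2,1/2]$. Hence
$$EH(g)^2\le\sum_ja_j^2P\Big(\frac{4L^2u^2g_0^2}\ell>d_j^2\Big)\le\int_0^\infty P\Big(\frac{4L^2u^2g_0^2}\ell>v\Big)dv=\frac{4L^2u^2}\ell.$$
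Take $t=5\ell$, and allow $C'$ to increase. Applying (A.8) to $H$ gives $\|H(g)\|_{L^t}\le C'Lu/\sqrt\ell$. Applying it to $f$ then gives $\|f(g)\|_{L^t}\le C'L^2u$. Markov's inequality completes the proof. ∎

*Proof of Theorem 2.* Condition on the first subsample and on $\mathbf Z_2$, within $\mathcal E$. The quantities $\widehat\alpha,h_j,u_0,w_i$ are now fixed. Define
$$g_i=\mathbf E_2^Tw_i/\sqrt m,\qquad R_i=\{j:\gamma_{ij}\ne0\},\qquad\zeta_i^0=\sum_{j\in R_i}h_j.$$
Then $g_i\sim N(0,\|w_i\|_m^2\Sigma_E)$, and $w_i\neq0$ by (6). Each $j$ belongs to at most $r$ of the sets $R_i$, so $\zeta^0\in[0,h_+]^q$ and $\sum_i\zeta_i^0\le rh_+$.

Gaussian tail bounds and Lemmas A.3 and A.4 show that each of the following inequalities fails with probability at most $e^{-5\ell}$:
$$|g_{ij}|\le C\sqrt\ell,\qquad\frac{|w_i^T(\boldsymbol\eta_2-\mathbf E_2\widehat\alpha)|}{\sqrt m}\le Cu_0,\qquad\Big|\sum_{j\in R_i}\widehat\alpha_jg_{ij}\Big|\le C\sqrt{\zeta_i^0},$$
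$$\Big|\sum_{j\notin R_i}\big(\widehat\alpha_jg_{ij}-[\widehat\alpha_jg_{ij}]_{h_j/u}\big)\Big|\le Cu.$$
The third uses $\ell\widehat\alpha_j^2\le h_j$. As $i$, $j$ and $u\in\mathcal U$ vary, there are at most $pq+2q+qk_*\le5e^{3\ell}$ inequalities. They all hold with conditional probability at least $1-5e^{-2\ell}$, and we work on this event.

We first show that $(\beta,\zeta^0)$ is feasible in (7). We have
$$T_{ij}=\sqrt m\,\gamma_{ij}+g_{ij}+\Delta_{ij},\qquad\Delta_{ij}=\sqrt m\,(\mathbf Z_2^Tw_i/m-e_i)^T(\gamma_j-\widehat\gamma_j).$$
By (6) and Lemma A.2, $|\Delta_{ij}|\le Cr\sqrt\ell\rho$. Lemma A.3 then gives $\sum_j|\widehat\alpha_j\Delta_{ij}|\le Cr\sqrt{k_*}\rho\,u_0\le u_0$. Writing $[\,\cdot\,]$ for clipping at $h_j/u$, decompose
$$\begin{aligned}\frac{w_i^T\boldsymbol\eta_2}{\sqrt m}-V_i(u)={}&\frac{w_i^T(\boldsymbol\eta_2-\mathbf E_2\widehat\alpha)}{\sqrt m}+\sum_{j\notin R_i}\big(\widehat\alpha_jg_{ij}-[\widehat\alpha_jg_{ij}]\big)+\sum_{j\notin R_i}\big([\widehat\alpha_jg_{ij}]-[\widehat\alpha_jT_{ij}]\big)\\&+\sum_{j\in R_i}\widehat\alpha_jg_{ij}-\sum_{j\in R_i}[\widehat\alpha_jT_{ij}].\end{aligned}$$
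The five terms are bounded in absolute value by $Cu_0$, $Cu$, $u_0$, $C\sqrt{\zeta_i^0}$ and $\zeta_i^0/u$, respectively. The third bound holds because clipping is a contraction. Since $u_0\le u$ and $\sqrt{\zeta_i^0}\le u+\zeta_i^0/u$, the pair $(\beta,\zeta^0)$ is feasible for $B$ large enough in terms of $K$.

Let $(\widehat\beta,\widehat\zeta)$ solve (7), and put $v=\widehat\beta-\beta$ and $\bar\zeta=(\zeta^0+\widehat\zeta)/2$. Since $\|\widehat\beta\|_1\le\|\beta\|_1$, we have $v\in\mathcal C$. Subtracting the two sets of constraints gives
$$|w_i^T\mathbf X_2v|/\sqrt m\le2B(u+\bar\zeta_i/u)\qquad(u\in\mathcal U).$$
For each $i$, take the smallest $u\in\mathcal U$ with $u\ge\bar\zeta_i^{1/2}$. It exists by Lemma A.3, and it makes the right side at most $2Bu_0+4B\bar\zeta_i^{1/2}$. By (6), (C2) and the bound on $g_{ij}$, we also have $|w_i^T\mathbf X_2e_j/m-\gamma_{ij}|\le C\rho$. Thus
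$$|(\Gamma v)_i|\le C\rho\|v\|_1+C(u_0+\bar\zeta_i^{1/2})/\sqrt m.$$
Multiply by $|(\Gamma v)_i|$ and sum over $i$. Using (A.4), the Cauchy–Schwarz inequality and $\sum_i\bar\zeta_i\le rh_+$, we obtain
$$\|\Gamma v\|_2^2\le Cs\rho\|\Gamma v\|_2^2+C\|\Gamma v\|_2\,\frac{\sqrt s\,u_0+\sqrt{rh_+}}{\sqrt m}.$$
Absorbing the first term and applying Lemma A.3 yields $\|\Gamma v\|_2^2\le C\Psi/n$. The stated bounds follow from (A.4) and $v^TE(xx^T)v\le K\|\Gamma v\|_2^2+K\|v\|_2^2$. The total failure probability is at most $Ce^{-\ell}\le C/(pq)$. ∎

### A.4 Proof of Corollary 1

For every $k$,
$$\Psi\le s\ell\Big(\tau^2+\sum_{j>k}\alpha_{(j)}^2\Big)+K\sigma^2(r\ell+r\sqrt{k\ell}),$$
which proves sufficiency. Conversely, suppose that $\vartheta=\Psi/(\sigma^2s\ell)\to0$. Then $\tau^2\le\vartheta\sigma^2$, and (3) gives $r=o(s)$. Take $k=\lfloor\vartheta s^2\ell/r^2\rfloor$. Once $\vartheta\le1$, we have $\omega_j\ge\sqrt\vartheta\,s\ell$ for $j>k$. Hence $\sum_{j>k}\alpha_{(j)}^2\le\sqrt\vartheta\,\sigma^2$. ∎

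## References

Belloni, A., Chernozhukov, V., and Wang, L. (2011), "Square-Root Lasso: Pivotal Recovery of Sparse Signals via Conic Programming," *Biometrika*, 98, 791–806.

Belloni, A., Hansen, C., and Newey, W. (2022), "High-Dimensional Linear Models With Many Endogenous Variables," *Journal of Econometrics*, 228, 4–26.

Candès, E., and Tao, T. (2007), "The Dantzig Selector: Statistical Estimation When $p$ Is Much Larger Than $n$," *The Annals of Statistics*, 35, 2313–2351.

Chhor, J., Mukherjee, R., and Sen, S. (2024), "Sparse Signal Detection in Heteroscedastic Gaussian Sequence Models: Sharp Minimax Rates," *Bernoulli*, 30, 2127–2153.

Collier, O., Comminges, L., and Tsybakov, A. B. (2017), "Minimax Estimation of Linear and Quadratic Functionals on Sparsity Classes," *The Annals of Statistics*, 45, 923–958.

Collier, O., Comminges, L., Tsybakov, A. B., and Verzelen, N. (2018), "Optimal Adaptive Estimation of Linear Functionals Under Sparsity," *The Annals of Statistics*, 46, 3130–3150.

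Gautier, E., Rose, C., and Tsybakov, A. B. (2018), "High-Dimensional Instrumental Variables Regression and Confidence Sets," arXiv:1105.2454 (first version 2011).

Gold, D., Lederer, J., and Tao, J. (2020), "Inference for High-Dimensional Instrumental Variables Regression," *Journal of Econometrics*, 217, 79–111.

Javanmard, A., and Montanari, A. (2014), "Confidence Intervals and Hypothesis Testing for High-Dimensional Regression," *Journal of Machine Learning Research*, 15, 2869–2909.

Lin, W., Feng, R., and Li, H. (2015), "Regularization Methods for High-Dimensional Instrumental Variables Regression With an Application to Genetical Genomics," *Journal of the American Statistical Association*, 110, 270–288. arXiv:1304.7829.

Moreira, M. J. (2003), "A Conditional Likelihood Ratio Test for Structural Models," *Econometrica*, 71, 1027–1048.

Pisier, G. (1986), "Probabilistic Methods in the Geometry of Banach Spaces," in *Probability and Analysis*, Lecture Notes in Mathematics 1206, Berlin: Springer, 167–241.

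Raskutti, G., Wainwright, M. J., and Yu, B. (2010), "Restricted Eigenvalue Properties for Correlated Gaussian Designs," *Journal of Machine Learning Research*, 11, 2241–2259.

Raskutti, G., Wainwright, M. J., and Yu, B. (2011), "Minimax Rates of Estimation for High-Dimensional Linear Regression Over $\ell_q$-Balls," *IEEE Transactions on Information Theory*, 57, 6976–6994.

Xie, J., and Huang, D. (2025), "Minimax and Adaptive Estimation of General Linear Functionals Under Sparsity," arXiv:2509.25595.

Zellner, A., and Theil, H. (1962), "Three-Stage Least Squares: Simultaneous Estimation of Simultaneous Equations," *Econometrica*, 30, 54–78.

Zhang, C.-H., and Zhang, S. S. (2014), "Confidence Intervals for Low Dimensional Parameters in High Dimensional Linear Models," *Journal of the Royal Statistical Society*, Series B, 76, 217–242.

Zhu, Y. (2018), "Sparse Linear Models and $\ell_1$-Regularized 2SLS With High-Dimensional Endogenous Regressors and Instruments," *Journal of Econometrics*, 202, 196–213.
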